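\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\TT}{{\mathbb T}}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\Cone}{Cone}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The viscosity approximation method separates\\ CAT(0) spaces from Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that there are step sizes for which the Halpern iteration and the generalized viscosity approximation method converge in all Hilbert spaces and Hadamard manifolds, but diverge for an isometry of a complete CAT(0) space. We also determine two sharp thresholds for this phenomenon. In particular, if the $n$-th viscosity step is performed with probability $p_n$ and has expected size $1/(n+1)$, then the resulting step sizes almost surely work in all CAT(0) spaces if and only if $p_n=n^{-o(1)}$, whereas in Hilbert spaces $np_n/\ln n\to\infty$ is enough. The main geometric tool is a CAT(1) metric with uniformly acute edges on the order complex of every bowtie-free poset of bounded height.
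\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $X$, let $f:C\to C$ be an $\alpha$-contraction, $\alpha\in[0,1)$, and let $(T_n)$ be nonexpansive self-mappings of $C$ whose set $F$ of common fixed points is nonempty. For step sizes $(\alpha_n)\subseteq[0,1]$, Firmino and Leu\c stean \cite{FL} study the generalized viscosity approximation method
\begin{equation}\label{genVAM}
\text{genVAM}\qquad x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
under the resolvent-like condition of \cite{LNS}: for some positive reals $\lambda_n$,
\begin{equation}\label{Res}
d(T_ny,T_my)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|d(y,T_ny)\qquad(y\in C,\ m,n\in\N).
\end{equation}
A constant family $T_n=T$ gives Moudafi's method \cite{Mou}. If $f$ is constant too, we get Halpern's iteration \cite{Hal}
\begin{equation}\label{Halpern}
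x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .
\end{equation}

The conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not ensure convergence: take $Tx=-x$ on $\R$, $u=1$, and $\alpha_n=0$ for odd $n$. Sufficient additional conditions were found in linear spaces by Lions \cite{Lio}, Wittmann \cite{Wit} and Xu \cite{Xu}. Each of them turned out to be sufficient in CAT(0) spaces as well. See \cite{Sae,KL} for Halpern's iteration, \cite{Sip} for its proximal version, and \cite{KP,FL} for viscosity methods. This record suggests a general transfer principle: \emph{step sizes that work in all Hilbert spaces work in all complete CAT(0) spaces.} In this paper we prove that the principle is false, and we find exactly where it breaks down in two families of step sizes.

We say that $(\alpha_n)$ is \emph{good for $X$} if \eqref{genVAM} converges to the fixed point of $P_F\circ f$ for all $C,f,x_0$ and all $(T_n)$ as above that satisfy \eqref{Res} with $\lambda_n=\lambda+O(1/n)$, $\lambda>0$. Here $P_F$ is the metric projection. The condition on $(\lambda_n)$ covers constant families and all the examples of $(\lambda_n)$ in \cite{FL}. We say that $(\alpha_n)$ \emph{fails in $X$} if there are $u\in X$ and an isometry $T$ of $X$ with a fixed point such that \eqref{Halpern} diverges for every $x_0$. A sequence that fails in $X$ is not good for $X$.

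In Section \ref{sec-conv} we prove the convergence results that we need. In Hilbert spaces and Hadamard manifolds, one condition on exponential sums is sufficient. In general CAT(0) spaces we use correlations of the step sizes of all orders. No variation condition on $(\alpha_n)$ is imposed.

In Section \ref{sec-posets} we construct, on the order complex of any bowtie-free poset of height at most $h$, a CAT(1) metric whose edges are shorter than $\pi/2$ by an amount depending only on $h$ (Theorem \ref{thm-poset}). The construction is modelled on the orthoscheme complexes of Brady and McCammond \cite{BM}. Those are CAT(0) for modular lattices \cite{CCHO} but not for all lattices, and the results of Haettel \cite{Hae} for general lattices use non-Euclidean norms. We change the shape of the simplices instead.

Section \ref{sec-div} contains the main results.
\begin{enumerate}
\item Step sizes tending to $0$ fail in a finite-dimensional CAT(0) cone if, on arbitrarily late intervals of non-negligible total step size, they are concentrated on sets that contain no large sumset $A+B$ (Theorem \ref{thm-sumset}).
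\item Let $(p_n)$ be nonincreasing with $np_n/\ln n\to\infty$. Choose independently $\alpha_n=1/((n+1)p_n)$ with probability $p_n$, and $\alpha_n=0$ otherwise. Almost surely $(\alpha_n)$ is good for all Hilbert spaces and Hadamard manifolds, and it is good for all complete CAT(0) spaces \emph{if and only if} $p_n=n^{-o(1)}$ (Theorem \ref{thm-random}).
\item Among the sequences with $\alpha_n\le\omega(n)/(n+1)$, our Hilbert space condition is sufficient in all complete CAT(0) spaces \emph{if and only if} $\omega$ is bounded (Theorem \ref{thm-harmonic}). Thus the transfer principle fails for steps within an arbitrarily slowly growing factor of $1/(n+1)$.
\end{enumerate}
We do not characterize all the sequences that are good for every CAT(0) space.

The closest earlier separation that we know of concerns a different algorithm: Lytchak and Petrunin \cite{LP} showed that cyclic projections need not be asymptotically regular in CAT(0) spaces. The idea that cones over graphs of large girth average worse than Hilbert spaces comes from the theory of nonlinear spectral gaps; see Gromov \cite{Gro}, Izeki and Nayatani \cite{IN}, and Kondo \cite{Kon}. Graphs do not suffice for our proof of the threshold in (2), since the random sets near the threshold have many repeated differences. This is why Theorem \ref{thm-poset} is needed. The random model is the one used in ergodic theory by Bourgain \cite{Bou}.

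We use the following notation. For integers $m\le n$, $[m;n]=\{m,\ldots,n\}$ and $[m;n)=[m;n]\setminus\{n\}$. Sums over $t<J$ start at $0$. For finite $I\subseteq\N$ we put $\sigma(I)=\sum_{n\in I}\alpha_n$. The translate of a measure $\mu$ on $\Z$ by $t$ is $\mu_t(k)=\mu(k-t)$.

\section{Preliminaries}

\subsection{CAT(0) spaces and barycenters}

Let $X$ be a complete CAT(0) space. Its metric is jointly convex, and
\begin{equation}\label{CN}
d^2(tx+(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y).
\end{equation}
Fix a sequence $(y_k)$ in $X$. For a finitely supported probability measure $\mu$ on $\N$, put
\[
\Phi_\mu(v)=\sum_k\mu(k)d^2(y_k,v),\qquad V(\mu)=\min_{v\in X}\Phi_\mu(v).
\]
By \cite[Propositions 4.3, 4.4, 6.1 and Theorem 6.3]{Stu}, the minimizer $\bary(\mu)$ is unique, lies in the closed convex hull of the $y_k$, is $1$-Lipschitz for the $L^1$-Wasserstein distance between the image measures in $X$, and satisfies
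\begin{equation}\label{var}
\Phi_\mu(v)\ge V(\mu)+d^2(v,\bary(\mu))\qquad(v\in X).
\end{equation}
The next lemma is an instance of the stability argument of Bousquet and Elisseeff \cite{BE}.

\begin{lemma}\label{lem-sample}
Assume that $\{y_k\}$ has diameter at most $1$, and let $G(k_1,\ldots,k_m)=V\big(\frac1m\sum_i\delta_{k_i}\big)$. Then
\[
V(\mu)-\frac2m\le\int G\,d\mu^{\otimes m}\le V(\mu).
\]
\end{lemma}
\begin{proof}
For the upper bound, integrate $G\le\frac1m\sum_id^2(y_{k_i},\bary(\mu))$. For the lower bound, let $k_0,\ldots,k_m$ be independent with law $\mu$. Let $b$ and $b'$ be the barycenters of the samples $(k_1,k_2,\ldots,k_m)$ and $(k_0,k_2,\ldots,k_m)$. Then $d(b,b')\le1/m$, and $b'$ is independent of $k_1$. Hence
\[
V(\mu)\le\E\, d^2(y_{k_1},b')\le\E\, d^2(y_{k_1},b)+\frac2m=\E\, G+\frac2m. \qedhere
\]
\end{proof}

\subsection{Cones and spherical complexes}

Let $Z$ be a metric space, with infinite distances allowed. We denote its Euclidean cone by $\Cone(Z)$ and the apex by $o$. We put $|x|=d(o,x)$ and identify $Z$ with the unit sphere. For $\xi,\eta\in Z$ and $r\ge0$, let
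\[
\langle r\xi,\eta\rangle=r\cos\min\{d_Z(\xi,\eta),\pi\}.
\]
We use the following facts from \cite{BH}.
\begin{itemize}
\item[(C1)] If $Z$ is complete and CAT(1), then $\Cone(Z)$ is complete and CAT(0). A spherical join of CAT(1) spaces is CAT(1) (I.5.9, II.3.14, II.3.15).
\item[(C2)] A piecewise spherical complex with finitely many shapes is complete, its components are geodesic, and its geodesics are finite concatenations of arcs lying in cells (Chapter I.7). It is CAT(1) if its vertex links are CAT(1) and it contains no isometrically embedded circle of length less than $2\pi$ (II.5.4).
\item[(C3)] In a CAT(0) space, the union of the lines parallel to a given line is convex and splits isometrically as $\R\times N$, the parallel lines being the sets $\R\times\{v\}$ (II.2.14).
\end{itemize}
If $Z$ is CAT(1), then $\langle x,\eta\rangle=\lim_{R\to\infty}(R-d(x,R\eta))$ is a concave function of $x\in\Cone(Z)$.

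\section{Convergence of genVAM}\label{sec-conv}

\subsection{Hypotheses on the step sizes}

Put $a_n=(n+1)\alpha_n$. We consider the following hypotheses.
\begin{align*}
\text{(H1)}&\quad \sum_{n<N}a_n=N+o(N);\\
\text{(H2)}&\quad \sup_{\theta\in\R}\Big|\sum_{n<N}(a_n-1)e^{in\theta}\Big|=o(N);\\
\text{(H3$_m$)}&\quad \frac1{J^m}\sum_{k_1,\ldots,k_m<MJ}\Big|\frac1J\sum_{t<J}a_{k_1+t}\cdots a_{k_m+t}-1\Big|\to0\quad\text{for every }M\ge1.
\end{align*}
Here and below, $J$ tends to infinity through the powers of $2$. Clearly (H2) implies (H1). By partial summation, (H1) implies
\begin{equation}\label{mass}
\alpha_n\to0,\qquad \sigma([N;2N))\to\ln2.
\end{equation}
In the rest of this section we assume that one of the following holds:
\begin{itemize}
\item[(A)] $X$ is a Hilbert space or a Hadamard manifold, and (H2) holds;
\item[(B)] $X$ is a complete CAT(0) space, and (H1) and all (H3$_m$), $m\ge1$, hold.
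\end{itemize}
The two cases are treated differently only in the next lemma. In case (B), the combination of sampling and translation is in the spirit of Croot and Sisask \cite{CS}.

\begin{lemma}\label{lem-mix}
Fix integers $m\ge2$ and $M\ge1$. For all large $J$ the following holds. Let $L=m^2J$, $n\in[J;MJ]$ and $W=[n;n+L)$. Let $\nu$ be the uniform probability on $W$, and let $\mu$ be the probability on $W$ proportional to $(a_k)$. Then
\begin{equation}\label{l1}
\Big\|\frac1J\sum_{t<J}\mu_{\pm t}-\nu\Big\|_1\le\frac3{m^2},\qquad\|\nu_{\pm t}-\nu\|_1\le\frac2{m^2}\quad(t<J),
\end{equation}
and, for every sequence $(y_k)$ in $X$ of diameter at most $1$,
\begin{equation}\label{mix}
\frac1J\sum_{t<J}V(\mu_t)\ge V(\nu)-\frac4m.
\end{equation}
\end{lemma}
\begin{proof}
All error terms below are uniform in $n$ and $(y_k)$. By (H1), the sum of $a_k-1$ over any subinterval of $W$ is $o(J)$. In particular $\sum_Wa_k=L+o(J)$, so $\mu-\nu$ differs from $L^{-1}(a-1)1_W$ by $o(1)$ in $\ell^1$. The average of $J$ consecutive translates of the latter function is $o(1/J)$ at each point and is supported on at most $L+J$ points. The second bound in \eqref{l1} is immediate, and the first one follows.

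\emph{Case (A).} Let $q=\bary(\nu)$ and $v_k=\exp_q^{-1}y_k$; in a Hilbert space, $v_k=y_k-q$. The map $\exp_q^{-1}$ is nonexpansive, $\|v_k\|=d(y_k,q)\le1$, and $\sum\nu(k)v_k=0$. Therefore
\[
V(\mu_t)\ge\min_w\sum_k\mu_t(k)\|v_k-w\|^2=\Phi_{\mu_t}(q)-\Big\|\sum_k\mu_t(k)v_k\Big\|^2.
\]
By \eqref{l1}, the average of $\Phi_{\mu_t}(q)$ is at least $V(\nu)-3/m^2$, and $\|\sum\nu_t(k)v_k\|\le2/m^2$. By Plancherel's theorem and (H2),
\[
\frac1J\sum_{t<J}\Big\|\sum_k(\mu-\nu)(k)v_{k+t}\Big\|^2\le\frac{L+J}J\,\|\widehat\mu-\widehat\nu\|_\infty^2=o(1).
\]
The total loss is at most $3/m^2+4/m^4+o(1)$, which proves \eqref{mix}.

\emph{Case (B).} Let $W'=[n+J;n+L)$. Use Lemma \ref{lem-sample}, the bounds $0\le G\le1$, and (H3$_m$) to get
\begin{align*}
\frac1J\sum_{t<J}V(\mu_t)&\ge\Big(\sum_Wa_k\Big)^{-m}\sum_{k\in(W')^m}G(k)\,\frac1J\sum_{t<J}a_{k_1-t}\cdots a_{k_m-t}\\
&=L^{-m}\sum_{k\in(W')^m}G(k)+o(1)\\
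&\ge\int G\,d\nu^{\otimes m}-\frac{mJ}L-o(1)\ge V(\nu)-\frac3m-o(1).\qedhere
\end{align*}
\end{proof}

\subsection{Asymptotic regularity}

The usual estimate for $d(x_{n+1},x_n)$ involves $|\alpha_{n+1}-\alpha_n|$ and is not available here. We show instead that the variance of the iterates in a sliding window becomes small.

\begin{proposition}\label{prop-ar}
Let $T:C\to C$ be nonexpansive with a fixed point, let $(x_n)$ be given by \eqref{Halpern}, and put $y_n=Tx_n$. Then $d(y_n,Ty_n)\to0$.
\end{proposition}
\begin{proof}
Intersect $C$ with a closed ball that is centered at a fixed point and contains $u$ and $x_0$. After rescaling, we may assume that $C$ has diameter at most $1$. Then
\begin{equation}\label{pseudo}
d(y_{k+1},Ty_k)\le d(x_{k+1},y_k)\le\alpha_k.
\end{equation}
Fix $m\ge2$ and take $J$ large. Let $L=m^2J$ and $n\in[mL;3m^2L]$, and let $W,\mu,\nu$ be as in Lemma \ref{lem-mix}. Write $V_n=V(\nu)$ and $q=\bary(\nu)$. All constants in $O(\cdot)$ are absolute. By (H1),
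\begin{equation}\label{window}
\sigma([n-J;n+L+J])=O(1/m),\qquad \frac{\alpha_k}L=\frac{\mu(k)}n\big(1+O(1/m)\big)\quad(k\in W).
\end{equation}
By \eqref{pseudo}, $d(y_{k+t},T^ty_k)\le\sigma([k;k+t))$. Hence, for $v\in C$, $t<J$ and any probability $\zeta$ on $[n-J;n+L)$,
\begin{equation}\label{shift}
\Phi_{\zeta_t}(T^tv)\le\Phi_\zeta(v)+O(1/m).
\end{equation}

Take first $\zeta=\mu$ and $v=\bary(\mu)$. Averaging over $t$ and using \eqref{mix}, we get
\begin{equation}\label{Vmu}
V(\mu)\ge V_n-O(1/m).
\end{equation}
Take next $v=q$ and $\zeta=\mu_{-t}$ or $\nu_{-t}$. Averaging over $t$ and using \eqref{l1}, we find $t$ such that
\[
\Phi_\mu(T^tq)+\Phi_\nu(T^tq)\le2V_n+O(1/m).
\]
By \eqref{var} and \eqref{Vmu}, both $\bary(\mu)$ and $q$ are within $O(m^{-1/2})$ of $T^tq$. Another application of \eqref{var} and \eqref{Vmu} gives
\begin{equation}\label{anchor}
\Phi_\mu(u)\ge V_n+d^2(u,q)-O(m^{-1/2}).
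\end{equation}

Now move the window by one step. By \eqref{CN}, \eqref{window} and \eqref{anchor},
\begin{align*}
V_{n+1}&\le\frac1L\sum_{k\in W}d^2(y_{k+1},Tq)\le\frac1L\sum_{k\in W}d^2(x_{k+1},q)\\
&\le V_n+\frac1L\sum_{k\in W}\alpha_k\big(d^2(u,q)-d^2(u,y_k)+\alpha_k\big)\le\Big(1-\frac1n\Big)V_n+\frac{O(m^{-1/2})}n.
\end{align*}
Thus $nV_{n+1}\le(n-1)V_n+O(m^{-1/2})$. Summing from $mL$ yields $V_n=O(m^{-1/2})$ for $n\in[m^2L;3m^2L]$.

For such $n$ there are $k,k+1\in W$ with $d(y_k,y_{k+1})=O(m^{-1/4})$. Put $r_k=d(y_k,Ty_k)$. By \eqref{pseudo}, we have $r_k\le d(y_k,y_{k+1})+\alpha_k$, and $r_{j+1}\le r_j+2\alpha_j$ for all $j$. Hence $r_{n+L}=O(m^{-1/4})$. As $J$ varies, the intervals $[(m^2+1)L;(3m^2+1)L]$ cover all large integers. So $\limsup r_k=O(m^{-1/4})$, and $m$ was arbitrary.
\end{proof}

\subsection{Strong convergence}

The passage from asymptotic regularity to convergence is standard. It follows Saejung \cite{Sae} for Halpern's iteration and Suzuki \cite{Suz} for the viscosity term.

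\begin{theorem}\label{thm-conv}
If (A) or (B) holds, then $(\alpha_n)$ is good for $X$.
\end{theorem}
\begin{proof}
By \cite[Subsection 3.3]{FL}, the mappings $T_n$ converge pointwise to a nonexpansive $T$ with $Fix(T)=F$, and
\[
d(T_nx,Tx)\le\frac{|\lambda_n-\lambda|}\lambda\,d(x,Tx).
\]
Let $x^*$ be the fixed point of the contraction $P_F\circ f$ and put $u=f(x^*)$. Let $(w_n)$ be the Halpern iteration for $T$ and $u$ starting at $x_0$, and put $y_n=Tw_n$.

By Kirk's theorem \cite{Kir}, the points $z_t=tu+(1-t)Tz_t$ converge to $P_Fu=x^*$ as $t\to0$. By \eqref{CN},
\[
d^2(z_t,y_n)\le td^2(u,y_n)+(1-t)\big(d(z_t,y_n)+d(y_n,Ty_n)\big)^2-t(1-t)d^2(u,Tz_t).
\]
Proposition \ref{prop-ar} gives $\liminf_nd^2(u,y_n)\ge(1-t)d^2(u,Tz_t)$, and hence $\liminf_nd(u,y_n)\ge d(u,x^*)$. Again by \eqref{CN},
\[
d^2(w_{n+1},x^*)\le(1-\alpha_n)d^2(w_n,x^*)+\alpha_n\big(d^2(u,x^*)-(1-\alpha_n)d^2(u,y_n)\big).
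\]
The last bracket has nonpositive upper limit and $\sum\alpha_n=\infty$. Therefore $w_n\to x^*$ by Xu's lemma \cite{Xu}.

Finally, $e_n=d(x_n,w_n)$ satisfies
\[
e_{n+1}\le(1-(1-\alpha)\alpha_n)e_n+\alpha_nd(w_n,x^*)+\frac{|\lambda_n-\lambda|}\lambda\,d(w_n,Tw_n).
\]
The last two terms have sum $o(1)$ over $[N;2N)$. By \eqref{mass}, $e_{2N}\le(2^{\alpha-1}+o(1))e_N+o(1)$ and $\max_{n\in[N;2N]}e_n\le e_N+o(1)$. It follows that $e_n\to0$.
\end{proof}

\section{CAT(1) metrics on order complexes}\label{sec-posets}

A poset $P$ has the \emph{interpolation property} if, for all nonempty finite $A,B\subseteq P$ with $A\le B$ elementwise, there is $c\in P$ with $A\le c\le B$. This is the form of bowtie-freeness that we use. It holds, for instance, for every family of nonempty sets that is closed under nonempty intersections. The \emph{order complex} of $P$ has the chains of $P$ as simplices.

\begin{theorem}\label{thm-poset}
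For every $h\ge1$ there is $\rho_h\in(0,1]$ with the following property. Let $P$ have the interpolation property and no chain with more than $h$ elements. Then the order complex of $P$ carries a complete piecewise spherical CAT(1) metric, invariant under all automorphisms of $P$, in which every edge has length at most $\arccos\rho_h$.
\end{theorem}

We add one rank at a time. The new rank is first attached at right angles and then tilted slightly. As in Moussong's thesis \cite{Mous}, the property that survives a small deformation is the absence of circles of length \emph{at most} $2\pi$.

\subsection{The metric}

Let $\varepsilon_1,\varepsilon_2,\ldots\in[0,1/4]$ be parameters, and let $\Lambda$ be a finite, possibly empty, interval of positive integers. Let $Q_\Lambda$ be the symmetric tridiagonal matrix indexed by $\Lambda$ with $Q_{ii}=1$ and $Q_{i,i+1}=-\varepsilon_i$. Its eigenvalues lie in $[1/2,3/2]$. We give $\R^\Lambda$ the inner product $x^{\mathsf T}Q_\Lambda^{-1}y$. The entries of $Q_\Lambda^{-1}=\sum_k(I-Q_\Lambda)^k$ are nonnegative. They are all positive if the parameters occurring in $Q_\Lambda$ are positive.

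A \emph{$\Lambda$-poset} is a poset $P$ with the interpolation property, together with a strictly increasing map $\rk:P\to\Lambda$. If $\rk c=i$, then $P_{<c}$ is a $\Lambda_{<i}$-poset and $P_{>c}$ is a $\Lambda_{>i}$-poset, and we always regard them as such.

Let $K(P)$ be the set of functions $x:P\to[0,\infty)$ whose support is a chain, and define
\[
\pr:K(P)\to\R^\Lambda,\qquad(\pr x)_i=\sum_{\rk c=i}x(c).
\]
The functions supported in a given chain form a cell. We metrize each cell so that $\pr$ is isometric on it, and give $K(P)$ the resulting length metric. Then $K(P)=\Cone(\Delta(P))$, where $\Delta(P)$ is the order complex with a piecewise spherical metric having finitely many shapes. Since $Q_{ii}=1$, every coordinate $x\mapsto x(c)$ is $1$-Lipschitz.

For $c\in P$, let $\hat c\in\Delta(P)$ be the corresponding vertex, and let $U_c=\{x\mid x(c)>0\}$. For $x\in U_c$, let $\varphi_c(x)>0$ be the inner product of $\pr x$ and $\pr\hat c$.

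\begin{lemma}\label{lem-local}
\begin{enumerate}
\item The map $x\mapsto(x|_{P_{<c}},\varphi_c(x),x|_{P_{>c}})$ is a local isometry from $U_c$ onto an open subset of $K(P_{<c})\times\R\times K(P_{>c})$. The link of $\hat c$ in $\Delta(P)$ is the spherical join $\Delta(P_{<c})*\Delta(P_{>c})$.
\item Along a unit speed local geodesic of $\Delta(P)$ that lies in $U_c$, we have $\varphi_c''+\varphi_c=0$. In particular, no closed local geodesic lies in $U_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i=\rk c$. By the Schur complement formula, the squared distance from $x\in\R^\Lambda$ to the $i$-th axis is the quadratic form in $(x_j)_{j\ne i}$ whose matrix is the inverse of $(Q_{jk})_{j,k\neq i}=Q_{\Lambda_{<i}}\oplus Q_{\Lambda_{>i}}$. So the map in (1) is isometric on each cell. It is a bijection onto the open set on which the middle coordinate exceeds a continuous function of the other two. This proves (1).

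A short arc of a local geodesic spans a flat sector in the cone. On this sector $\varphi_c$ is homogeneous and, by (1), affine. This gives the differential equation, which has no positive periodic solution.
\end{proof}

By a \emph{short circle} we mean an isometrically embedded circle of length at most $2\pi$. We call $\Lambda$ \emph{large} if the parameters occurring in $Q_\Lambda$ are positive and, for every subinterval $\Lambda'\subseteq\Lambda$ and every $\Lambda'$-poset $P$, the complex $\Delta(P)$ has no short circle. In that case all these complexes are CAT(1), by induction on $|\Lambda'|$, using (C1), (C2) and Lemma \ref{lem-local}. Moreover,
\begin{equation}\label{nodisc}
K(P)\text{ contains no isometrically embedded flat disc centered at the apex,}
\end{equation}
since the boundary of such a disc would give a short circle in $\Delta(P)$.

\subsection{Geodesics of length $\pi$}

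\begin{lemma}\label{lem-inv}
Let $\Lambda$ be large and let $D$ be a $\Lambda$-poset. Let $\iota$ be a rank-preserving automorphism of $D$ with $\iota^2=\mathrm{id}$ whose fixed elements form a lower set. If a geodesic $\gamma$ in $\Delta(D)$ has length at most $\pi$ and its endpoints are fixed by $\iota$, then $\gamma$ is fixed pointwise.
\end{lemma}
\begin{proof}
Geodesics of length less than $\pi$ are determined by their endpoints. So it is enough to derive a contradiction from the assumption that $\gamma$ has length $\pi$ and that its midpoint $v$ is not fixed.

The cone over $\gamma$ is a flat half-plane bounded by a line that $\iota$ fixes pointwise. Apply (C3) to this line. The points $v$ and $\iota v$ lie in the fibre $N$ over $o$, and $\iota$ reflects the flat strip $\R\times[v,\iota v]$. Thus there are $r>0$ and an isometric embedding
\[
g:\R\times[-r,r]\to K(D),\qquad\iota g(s,t)=g(s,-t).
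\]

Fix $s_0\in\R$. By \eqref{nodisc}, $g(s_0,0)\ne o$. Let $c$ be the largest element of its support. Then $\iota$ fixes $c$, and hence all of $D_{<c}$. On a small disc around $(s_0,0)$, use Lemma \ref{lem-local} to write $g=(\chi,\psi)$, where $\chi$ takes values in $K(D_{<c})\times\R$ and $\psi$ in $K(D_{>c})$. We have $\psi(s_0,0)=o$ and $\chi(s,t)=\chi(s,-t)$.

The components of a geodesic in a product are geodesics of constant speed. Hence $\chi$ does not depend on $t$, and it moves in $s$ along a geodesic with some speed $\beta\in[0,1]$. It follows that
\[
d^2\big(\psi(s,t),\psi(s',t')\big)=(1-\beta^2)(s-s')^2+(t-t')^2.
\]
If $\beta<1$, this contradicts \eqref{nodisc} for $D_{>c}$. So $\beta=1$, and $\psi(s,0)=o$ for $s$ near $s_0$.

We have shown that the largest element of $\supp g(s,0)$ is a locally constant function of $s$. It is therefore equal to $c$ for all $s$. By Lemma \ref{lem-local}, $s\mapsto\varphi_c(g(s,0))$ is affine on $\R$. On the other hand, all entries of $Q_\Lambda^{-1}$ are positive, so $\varphi_c(x)\ge\rho|x|$ on $U_c$ for some $\rho>0$. The affine function thus tends to $+\infty$ at both ends, which is impossible.
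\end{proof}

\subsection{Adding one rank}

In the next two lemmas, $\Lambda=[i;h]$ with $i<h$, and $[i;h-1]$ is large.

\begin{lemma}\label{lem-right}
If $\varepsilon_{h-1}=0$, then $\Delta(P)$ has no short circle for any $\Lambda$-poset $P$.
\end{lemma}
\begin{proof}
The elements of rank less than $h$ form an $[i;h-1]$-poset $P'$, and $Y=\Delta(P')$ is a subcomplex of $\Delta(P)$. If $\rk c=h$, then $\varphi_c(x)=x(c)$, and the functions supported in $P_{\le c}$ form the product $K(P_{<c})\times[0,\infty)$. Note that a geodesic or short circle lying in a subcomplex remains one for the length metric of that subcomplex.

\smallskip\noindent\textbf{Claim.} If $\rk c=h$, then every geodesic of $Y$ of length at most $\pi$ with endpoints in $\Delta(P_{<c})$ lies in $\Delta(P_{<c})$.

\smallskip\noindent\textbf{Proof of Claim.} Let $D$ consist of two copies of $P'$ glued along the lower set $P_{<c}$. We check that $D$ has the interpolation property. Let $A\le B$ in $D$. If $B$ lies in one copy, then so does $A$, and we interpolate there. Otherwise $A\subseteq P_{<c}$. Let $\bar B$ be the image of $B$ in $P'$. An element of $P$ between $A$ and $\bar B\cup\{c\}$ belongs to $P_{<c}$, so it lies between $A$ and $B$ in $D$.

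Folding $\Delta(D)$ onto one copy of $Y$ is a nonexpansive retraction, so geodesics of $Y$ are geodesics of $\Delta(D)$. Apply Lemma \ref{lem-inv} to the involution that exchanges the copies. \hfill$\blacksquare$

\smallskip
Suppose that $\gamma$ is a short circle in $\Delta(P)$. It cannot lie in $Y$, so it meets $U_c$ for some $c$ of rank $h$. By Lemma \ref{lem-local}(2), each component of $\gamma\cap U_c$ is an open arc of length exactly $\pi$. Choose one, and let $\gamma'$ be the complementary closed arc. It is a geodesic of length at most $\pi$, with endpoints $y,y'\in\Delta(P_{<c})$.

If $\gamma'\subseteq Y$, then $\gamma'\subseteq\Delta(P_{<c})$ by the Claim. Otherwise $\gamma'$ meets $U_{c'}$ for some $c'$ of rank $h$. Then the interior of $\gamma'$ is a component of $\gamma\cap U_{c'}$, so $d(y,y')=\pi$ and $y,y'\in\Delta(P_{<c'})$. If $c'\ne c$, interpolation gives $e\in P'$ with $\supp y\cup\supp y'\le e$. Both $y$ and $y'$ share a cell of $Y$ with $\hat e$, so both are at distance less than $\pi/2$ from $\hat e$. This contradicts $d(y,y')=\pi$. Hence $c'=c$.

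In either case, all of $\gamma$ lies in the unit sphere of $K(P_{<c})\times[0,\infty)$. As in Lemma \ref{lem-local}(2), the last coordinate $\varphi$ satisfies $\varphi''+\varphi=0$ along the whole of $\gamma$. But $\varphi$ is periodic, nonnegative and not identically zero, a contradiction.
\end{proof}

\begin{lemma}\label{lem-tilt}
If $\varepsilon_{h-1}>0$ is small enough, then $\Delta(P)$ has no short circle for any $\Lambda$-poset $P$.
\end{lemma}
\begin{proof}
Suppose not. Then, for a sequence of values of $\varepsilon_{h-1}$ tending to $0$, there are $\Lambda$-posets $P_j$ and short circles $\gamma_j:\R/\Z\to\Delta(P_j)$ of constant speed $l_j\le2\pi$. Some coordinate of $\gamma_j(0)$ is at least $(2h)^{-1/2}$. By Lemma \ref{lem-local}(2) this coordinate vanishes somewhere on $\gamma_j$, so $l_j\ge(2h)^{-1/2}$.

Take all limits along a nonprincipal ultrafilter, and let $l=\lim l_j\in(0,2\pi]$. The ultraproduct $P$ of the $P_j$ is a $\Lambda$-poset, because interpolation for sets of given sizes is a first-order property. Metrize $\Delta(P)$ with $\varepsilon_{h-1}=0$ and define
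\[
\gamma(s)\big([c_j]\big)=\lim\gamma_j(s)(c_j).
\]
The support of $\gamma(s)$ is a chain and $\pr\gamma(s)=\lim\pr\gamma_j(s)$, so $\gamma(s)\in\Delta(P)$.

The coordinates of $\gamma$ and the spherical curve $\pr\circ\gamma$ are $l$-Lipschitz. For $s'$ close to $s$ we therefore have $\supp\gamma(s')\supseteq\supp\gamma(s)$. The two points then share a cell, and $d(\gamma(s),\gamma(s'))\le l|s-s'|$. Hence $\gamma$ is $l$-Lipschitz.

Conversely, a path from $\gamma(s)$ to $\gamma(s')$ made of finitely many arcs in cells involves only finitely many elements and order relations of $P$. For almost all $j$ it can be copied into $\Delta(P_j)$. The length of the copy changes by $o(1)$, and its endpoints are within $o(1)$ of $\gamma_j(s)$ and $\gamma_j(s')$. Thus $d(\gamma(s),\gamma(s'))\ge\lim d(\gamma_j(s),\gamma_j(s'))$. So $\gamma$ is a short circle, contrary to Lemma \ref{lem-right}.
\end{proof}

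\begin{proof}[Proof of Theorem \ref{thm-poset}]
Intervals with at most one element are large, since their complexes are discrete. If $[1;h-1]$ is large, apply Lemma \ref{lem-tilt} to the finitely many intervals $[i;h]$ and choose $\varepsilon_{h-1}>0$ so that $[1;h]$ is large. By induction we may fix parameters for which every $[1;h]$ is large.

Given $P$, let $\rk c$ be the largest cardinality of a chain with top element $c$. This makes $P$ a $[1;h]$-poset, and automorphisms preserve $\rk$. The complex $\Delta(P)$ is complete and CAT(1). Let $\rho_h>0$ be the least cosine of an angle between two coordinate vectors of $\R^{[1;h]}$.
\end{proof}

\section{Divergence and sharp thresholds}\label{sec-div}

All our counterexamples come from the following lemma.

\begin{lemma}\label{lem-div}
Let $\alpha_n\to0$. Let $\tau$ be an isometry without fixed points of a complete CAT(1) space $Z$, and let $\xi_n=\tau^n\xi_0$, $n\in\Z$, be an orbit. Assume that there are $\delta>0$, points $\eta_j\in Z$ and finite intervals $I_j$ with $\min I_j\to\infty$ such that
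\[
\sigma(I_j)\ge\delta,\qquad\sum_{n\in I_j}\alpha_n\langle\xi_n,\eta_j\rangle\ge\delta\,\sigma(I_j).
\]
Then $(\alpha_n)$ fails in $\Cone(Z)$.
\end{lemma}
\begin{proof}
Extend $\tau$ to the cone, and put $T=\tau^{-1}$ and $u=\xi_{-1}$. Then $Fix(T)=\{o\}$. Suppose that \eqref{Halpern} converges. Since $\alpha_n\to0$, its limit is $o$. The points $z_n=\tau^nx_n$ satisfy $z_{n+1}=\alpha_n\xi_n+(1-\alpha_n)z_n$. By concavity,
\[
\langle z_{n+1},\eta_j\rangle-\langle z_n,\eta_j\rangle\ge\alpha_n\big(\langle\xi_n,\eta_j\rangle-|z_n|\big).
\]
Put $r_j=\sup\{|z_n|\mid n\ge\min I_j\}$. Summing over $I_j$ gives $2r_j\ge(\delta-r_j)\sigma(I_j)$. This contradicts $r_j\to0$.
\end{proof}

\begin{remark}
These iterations are not even $T$-asymptotically regular. Indeed, the proof of Theorem \ref{thm-conv} deduces the convergence of \eqref{Halpern} from asymptotic regularity using only $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
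\end{remark}

\subsection{An additive obstruction}

A set $E\subseteq\Z$ is \emph{$t$-free} if it contains no sumset $A+B$ with $|A|=|B|=t$.

\begin{theorem}\label{thm-sumset}
For every $t\ge2$ there is $\kappa_t>0$ with the following property. Let $\alpha_n\to0$. Assume that there are finite intervals $I_j$ with $\min I_j\to\infty$ and $\inf_j\sigma(I_j)>0$, and $t$-free sets $E_j\subseteq I_j$ with
\[
\sigma(E_j)\ge(1-\kappa_t)\,\sigma(I_j).
\]
Then $(\alpha_n)$ fails in a complete separable polyhedral CAT(0) cone of dimension at most $2t-2$.
\end{theorem}
\begin{proof}
Let $\rho=\rho_{2t-2}$ and $\kappa_t=\rho/4$. We first pass recursively to a subsequence and to subsets $E'_j\subseteq E_j$. Let $D$ be an integer greater than the diameters of the sets already chosen. Remove from $E_j$ all its $t$-element subsets of diameter less than $D$. Up to translation there are at most $D^t$ such subsets, and each has fewer than $t$ translates in $E_j$. So at most $t^2D^t$ points are removed. Since $\alpha_n\to0$, we can take $j$ so large that the remaining set satisfies
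\begin{equation}\label{thin}
\sigma(E'_j)\ge(1-3\rho/8)\,\sigma(I_j).
\end{equation}

Let $\mathcal S$ be the family of all translates of all the sets $E'_j$. By construction, a set of $t$ integers can lie in translates of only one $E'_j$. As that set is $t$-free, \emph{any $t$ integers lie together in fewer than $t$ members of $\mathcal S$}.

Let $P$ consist of all singletons of $\Z$ and all nonempty intersections of one or more members of $\mathcal S$, ordered by inclusion. It is countable and has the interpolation property. A chain in $P$ has at most $t-1$ members with fewer than $t$ elements. Each of its other members is the intersection of the sets of $\mathcal S$ containing it. The number of these sets lies in $[1;t-1]$ and decreases strictly along the chain. Hence chains have at most $2t-2$ members.

Let $Z$ be the order complex of $P$ with the metric of Theorem \ref{thm-poset}. Translation by $1$ induces an isometry $\tau$ of $Z$. It has no fixed point, because it preserves no nonempty finite chain of finite sets. Let $\xi_n$ be the vertex $\{n\}$ and $\eta_j$ the vertex $E'_j$. Then $\langle\xi_n,\eta_j\rangle\ge\rho$ for $n\in E'_j$, so \eqref{thin} gives
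\[
\sum_{n\in I_j}\alpha_n\langle\xi_n,\eta_j\rangle\ge\Big(\rho\Big(1-\frac{3\rho}8\Big)-\frac{3\rho}8\Big)\sigma(I_j)\ge\frac\rho4\,\sigma(I_j).
\]
Apply Lemma \ref{lem-div}.
\end{proof}

\subsection{Random step sizes}

In the next theorem, the exceptional null set does not depend on the space or on the mappings.

\begin{theorem}\label{thm-random}
Let $(p_n)$ be nonincreasing, with $\frac1{n+1}\le p_n\le1$ and $np_n/\ln n\to\infty$. Let the $\alpha_n$ be independent, with
\[
\alpha_n=\frac1{(n+1)p_n}\ \text{ with probability }p_n,\qquad\alpha_n=0\ \text{ otherwise}.
\]
Then the following hold almost surely.
\begin{enumerate}
\item $(\alpha_n)$ is good for every Hilbert space and every Hadamard manifold.
\item If $\ln p_n=o(\ln n)$, then $(\alpha_n)$ is good for every complete CAT(0) space.
\item Otherwise, $(\alpha_n)$ fails in a complete separable finite-dimensional CAT(0) cone.
\end{enumerate}
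\end{theorem}
\begin{proof}
(1) Put $S_N(\theta)=\sum_{n<N}(a_n-1)e^{in\theta}$. The summands are independent and centered, and both their absolute values and their variances are at most $1/p_N$. By Bernstein's inequality, $|S_N(\theta)|>\varepsilon N$ has probability at most $4\exp(-c_\varepsilon Np_N)$, where $c_\varepsilon>0$. As $|S_N'|\le2N^3$, it suffices to consider $N^3$ equally spaced values of $\theta$. The Borel--Cantelli lemma gives (H2), and Theorem \ref{thm-conv} applies.

(2) Fix $m$ and $M$, and put $p=p_{(M+1)J}$. For distinct $k_1,\ldots,k_m<MJ$, the variables $Y_t=\prod_ia_{k_i+t}$, $t<J$, have mean $1$ and take values in $[0,p^{-m}]$. So their variances are at most $p^{-m}$. Moreover, $Y_s$ and $Y_t$ are independent unless $s-t$ is one of the differences $k_i-k_j$. The average of the $Y_t$ thus has variance at most $m^2p^{-m}/J$. There are at most $m^2(MJ)^{m-1}$ tuples with a repeated entry. Hence the expression in (H3$_m$) has expectation at most
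\begin{equation}\label{moment}
M^m\Big(\frac m{\sqrt{Jp^m}}+\frac{m^2}{Jp^m}\Big).
\end{equation}
This is $J^{-1/2+o(1)}$, which is summable over the powers of $2$. Almost surely, all (H3$_m$) hold, and Theorem \ref{thm-conv} applies.

(3) There are $\delta\in(0,1)$ and $N_j\ge2^j$ with $p_{N_j}\le N_j^{-\delta}$. Put
\[
r=\lceil3/\delta\rceil,\qquad I_j=[N_j;2N_j),\qquad E_j=\{n\in I_j\mid\alpha_n\ne0\}.
\]
There are at most $N_j^{2r}$ pairs of $r$-element sets $A,B$ with $\min A=0$ and $A+B\subseteq I_j$. If $|A+B|=r^2$, then $A+B\subseteq E_j$ has probability at most $N_j^{-\delta r^2}\le N_j^{-3r}$. So, almost surely, $E_j$ contains no such sumset for large $j$.

Any two sets with $r^3$ elements contain $r$-element subsets $A,B$ with $|A+B|=r^2$: choose $A$ arbitrarily, then choose the elements of $B$ one by one so that their differences avoid $A-A$. Hence $E_j$ is $r^3$-free for large $j$. Since (H2) holds, so does \eqref{mass}, and Theorem \ref{thm-sumset} applies.
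\end{proof}

It follows that no finite number of the correlation conditions is enough in Theorem \ref{thm-conv}.

\begin{corollary}
For every $m$ there is a sequence $(\alpha_n)$ that satisfies (H2) and (H3$_1$), \ldots, (H3$_m$), but fails in a complete CAT(0) space.
\end{corollary}
\begin{proof}
Take $p_n=(n+1)^{-1/(2m)}$. For orders up to $m$, the bound \eqref{moment} is $O(J^{-1/4})$.
\end{proof}

\subsection{Step sizes close to the harmonic sequence}

The failing sequences in Theorem \ref{thm-random} have long stretches of zeros and very large peaks. Neither feature is necessary.

\begin{theorem}\label{thm-harmonic}
Let $\omega:\N\to[1,\infty)$ be nondecreasing.
\begin{enumerate}
\item If $\omega$ is bounded, then every sequence that satisfies (H2) and $\alpha_n\le\frac{\omega(n)}{n+1}$ is good for every complete CAT(0) space.
\item If $\omega$ is unbounded, then there is a sequence $(\alpha_n)\subseteq(0,1]$ with
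\[
\frac1{8(n+1)}\le\alpha_n\le\frac{\omega(n)}{n+1}
\]
that satisfies (H2), and so is good for all Hilbert spaces and Hadamard manifolds, but fails in a complete separable CAT(0) space.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Write $\prod_ia_{k_i+t}-1=\sum_i(a_{k_i+t}-1)g_i(t)$, where $g_i(t)=\prod_{j<i}a_{k_j+t}$ is bounded and does not depend on $k_i$. By Plancherel's theorem and (H2),
\[
\sum_{k_i<MJ}\Big|\sum_{t<J}(a_{k_i+t}-1)g_i(t)\Big|^2=o(J^3),
\]
uniformly in the other $k_j$. The Cauchy--Schwarz inequality gives (H3$_m$), and Theorem \ref{thm-conv} applies.

(2) \emph{The parameters.} Put $N_0=1$. For $j\ge1$ we choose recursively a power $R_j$ of $3$, a set $S_j\subseteq[0;q_j)$, where $q_j=R_j^2$, and an integer $N_j$, so that:
\begin{itemize}
\item[(a)] $\sqrt{R_j}\ge200\cdot2^jN_{j-1}$;
\item[(b)] $\big|\sum_{k\in S_j}e^{2\pi irk/q_j}\big|\le|S_j|/j$ for $0<r<q_j$;
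\item[(c)] $k_1-k_2$ and $k_1-k_2+k_3-k_4$ are at distance at least $2R_j$ from $q_j\Z$ whenever $k_1,\ldots,k_4\in S_j$ and $\{k_1,k_3\}\cap\{k_2,k_4\}=\emptyset$;
\item[(d)] $N_j\ge jq_j^2$ and $\omega(N_j)\ge q_j$.
\end{itemize}
To find $S_j$, take $\lceil\ln^2q_j\rceil$ independent uniform residues modulo $q_j$. By Hoeffding's inequality, (b) holds with probability tending to $1$ as $R_j\to\infty$. Since $q_j$ is odd, each of the $O(\ln^8q_j)$ linear forms in (c) is uniformly distributed, and so violates (c) with probability $O(1/R_j)$. Thus for large $R_j$ the residues can be chosen distinct and satisfying (b) and (c).

\emph{The step sizes.} Let $I_j=[N_j;2N_j)$ and $E_j=I_j\cap(S_j+q_j\Z)$. The intervals $I_j$ are disjoint. Put $a_n=1$ outside them, and
\[
a_n=\frac18+\frac78\cdot\frac{q_j}{|S_j|}\,1_{E_j}(n)\qquad(n\in I_j).
\]
The required bounds on $\alpha_n=a_n/(n+1)$ follow from (d). By (b), on $I_j$ we have $a_n-1=\sum_{0<r<q_j}c_re^{2\pi irn/q_j}$ with $|c_r|\le1/j$. For any $\theta$, all but at most one of the numbers $\theta+2\pi r/q_j$ are at distance at least $\pi/q_j$ from $2\pi\Z$. So the sum of $(a_n-1)e^{in\theta}$ over any subinterval of $I_j$ has modulus at most $N_j/j+q_j^2\le2N_j/j$. As $N_j\ge2N_{j-1}$, this proves (H2).

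\emph{A torus.} Let $H$ be the $\ell^2$-space with coordinates $(j,r)$, where $j\ge1$ and $r\in[1;R_j]$. Let $\TT$ be the quotient of $H$ by the group of its vectors with all coordinates in $2\pi\Z$. Define $v\in H$ by $v_{j,r}=2\pi r/q_j$. Its $j$-th block has norm at most $2\pi/\sqrt{R_j}$. For $n\in\Z$, put $\|n\|_v=d_\TT(0,nv)$.

If $q_j$ divides $n$, then the first $j$ blocks of $nv$ vanish in $\TT$. Hence, by (a),
\begin{equation}\label{near}
\|n\|_v\le1/10\qquad\text{if }n\in q_j\Z\text{ and }|n|\le2N_j.
\end{equation}
On the other hand, if $\dist(n,q_j\Z)\ge R_j$, then
\begin{equation}\label{far}
\|n\|_v^2\ge\sum_{r=1}^{R_j}\Big(2-2\cos\frac{2\pi rn}{q_j}\Big)\ge2R_j-\frac{q_j}{\dist(n,q_j\Z)}\ge R_j\ge4\pi^2.
\end{equation}

\emph{The CAT(1) space.} Take copies $\TT_0,\TT_1,\ldots$ of $\TT$. For each $j\ge1$ and $k\in S_j$, attach a cylinder $\TT\times[0,\pi/3]$ by identifying $(x,0)$ with $x+kv\in\TT_0$ and $(x,\pi/3)$ with $x\in\TT_j$. The resulting space $Z$ is a flat torus bundle over a bipartite graph with edges of length $\pi/3$. Its universal cover is the product of a tree and $H$, which is complete and CAT(0). A deck transformation acts by an automorphism of the tree and a translation of $H$.

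Every nontrivial deck transformation moves every point by at least $2\pi$. This is clear if it acts trivially on the tree, or if the corresponding cyclically reduced loop in the graph has at least six edges. Otherwise the loop has two or four edges, and the translation is equal in $\TT$ to $\pm nv$, where $n=k_1-k_2$ or $n=k_1-k_2+k_3-k_4$. Here $k_1\ne k_2$ belong to some $S_j$. In the second case, either $k_3,k_4\in S_j$ are as in (c), or $k_3,k_4\in S_i$ with $i<j$, and then $|k_3-k_4|<q_i\le R_j$. In all cases $\dist(n,q_j\Z)\ge R_j$, so \eqref{far} applies.

It follows that $Z$ is complete, that points at distance less than $\pi$ are joined by geodesics, and that every geodesic triangle of perimeter less than $2\pi$ lifts to a geodesic triangle in the cover. The covering map is nonexpansive, so $Z$ is CAT(1).

\emph{Divergence.} Translation by $v$ in all fibres is an isometry $\tau$ of $Z$ without fixed points. Put $\xi_n=nv\in\TT_0$ and $\eta_j=0\in\TT_j$. By \eqref{near}, for $n\in E_j$ we have $d(\xi_n,\eta_j)\le\pi/3+1/10$, and so $\langle\xi_n,\eta_j\rangle\ge2/5$. By \eqref{mass}, $\sigma(I_j\setminus E_j)\le(1/8+o(1))\sigma(I_j)$. Since $\frac25\cdot\frac78-\frac18>\frac15$, Lemma \ref{lem-div} applies with $\delta=1/5$ for large $j$.
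\end{proof}

\subsection{An example}

The separation also occurs for a simple deterministic rule. For a non-integer $c>1$, perform the $k$-th viscosity step at time $n_k=\lfloor k^c\rfloor$:
\[
\alpha_{n_k}=\min\{1,c/k\}\quad(k\ge1),\qquad\alpha_n=0\quad\text{for all other }n.
\]

\begin{proposition}
This sequence is good for all Hilbert spaces and Hadamard manifolds. For almost every $c>6$, it fails in a two-dimensional CAT(0) cone.
\end{proposition}
\begin{proof}
We have $a_{n_k}\sim ck^{c-1}\sim n_{k+1}-n_k$. To prove (H2), it suffices to show that
\[
\sum_{k\in I}\Big(ck^{c-1}e^{in_k\theta}-\sum_{n\in[n_k;n_{k+1})}e^{in\theta}\Big)=o(K^c)
\]
uniformly over intervals $I\subseteq[K;2K]$ and $|\theta|\le\pi$. If $|\theta|\le K^{1/2-c}$, this holds because $e^{in\theta}$ varies by $o(1)$ on each $[n_k;n_{k+1})$. Otherwise the geometric sums add up to $O(K^{c-1/2})$, and by partial summation it is enough to prove that $\sum_{k\in I}e^{in_k\theta}=o(K)$.

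Van der Corput's estimate \cite[Theorem 2.9]{GK} gives $\sum_{k\in I}e^{i\beta k^c}=o(K)$ uniformly for $K^{1/2-c}\le|\beta|\le M$, for each fixed $M$. In particular, the fractional parts $\{k^c\}$ are equidistributed. Write $e^{in_k\theta}=e^{i\theta k^c}e^{-i\theta\{k^c\}}$. The Fej\'er means of $x\mapsto e^{-i\theta\{x\}}$ are bounded by $1$ and converge to it uniformly away from the integers, uniformly in $|\theta|\le\pi$. Replace the second factor by such a mean and apply the estimate with $\beta\in\theta+2\pi\Z$. This proves (H2).

Now fix $c_0>6$ and let $c\ge c_0$. If $\{n_k\mid k\in[K;2K]\}$ is not $2$-free, then $n_{k_2}-n_{k_1}=n_{k_4}-n_{k_3}$ for some $k_1<k_2\le k_3<k_4$ in $[K;2K]$. Hence
\[
g(c):=\ln\frac{k_4^c-k_3^c}{k_2^c-k_1^c}=O(K^{1-c_0}).
\]
The derivative $g'(c)$ is the mean of $\ln x$ on $[k_3,k_4]$ minus its mean on $[k_1,k_2]$, both taken with weight $x^{c-1}$. It is therefore at least $\frac12\ln(1+\frac1{4K})$. So each quadruple excludes a set of exponents of measure $O(K^{2-c_0})$, and all quadruples together exclude measure $O(K^{6-c_0})$. By the Borel--Cantelli lemma, for almost every $c\ge c_0$ the set above is $2$-free for all large $K=2^j$. Apply Theorem \ref{thm-sumset} with $t=2$.
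\end{proof}

\begin{thebibliography}{99}

\bibitem{Bou} J. Bourgain, On the maximal ergodic theorem for certain subsets of the integers, Israel J. Math. 61 (1988).

\bibitem{BE} O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002).

\bibitem{BM} T. Brady, J. McCammond, Braids, posets and orthoschemes, Algebr. Geom. Topol. 10 (2010).

\bibitem{BH} M. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, 1999.

\bibitem{CCHO} J. Chalopin, V. Chepoi, H. Hirai, D. Osajda, Weakly modular graphs and nonpositive curvature, Mem. Amer. Math. Soc. 268 (2020).

\bibitem{CS} E. Croot, O. Sisask, A probabilistic technique for finding almost-periods of convolutions, Geom. Funct. Anal. 20 (2010).

\bibitem{FL} P. Firmino, L. Leu\c stean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968.

\bibitem{GK} S. W. Graham, G. Kolesnik, Van der Corput's Method of Exponential Sums, Cambridge University Press, 1991.

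\bibitem{Gro} M. Gromov, Random walk in random groups, Geom. Funct. Anal. 13 (2003).

\bibitem{Hae} T. Haettel, A link condition for simplicial complexes, and CUB spaces, arXiv:2211.07857.

\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967).

\bibitem{IN} H. Izeki, S. Nayatani, Combinatorial harmonic maps and discrete-group actions on Hadamard spaces, Geom. Dedicata 114 (2005).

\bibitem{Kir} W. A. Kirk, Geodesic geometry and fixed point theory, in: Seminar of Mathematical Analysis (Malaga/Seville, 2002/2003), Univ. Sevilla, 2003.

\bibitem{KL} U. Kohlenbach, L. Leu\c stean, Effective metastability of Halpern iterates in CAT(0) spaces, Adv. Math. 231 (2012).

\bibitem{KP} U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, J. Math. Anal. Appl. 507 (2022).

\bibitem{Kon} T. Kondo, CAT(0) spaces and expanders, Math. Z. 271 (2012).

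\bibitem{LNS} L. Leu\c stean, A. Nicolae, A. Sipo\c s, An abstract proximal point algorithm, J. Global Optim. 72 (2018).

\bibitem{Lio} P.-L. Lions, Approximation de points fixes de contractions, C. R. Acad. Sci. Paris S\'er. A 284 (1977).

\bibitem{LP} A. Lytchak, A. Petrunin, Cyclic projections in Hadamard spaces, J. Optim. Theory Appl. 194 (2022).

\bibitem{Mou} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000).

\bibitem{Mous} G. Moussong, Hyperbolic Coxeter Groups, PhD thesis, Ohio State University, 1988.

\bibitem{Sae} S. Saejung, Halpern's iteration in CAT(0) spaces, Fixed Point Theory Appl. (2010), Article 471781.

\bibitem{Sip} A. Sipo\c s, Abstract strongly convergent variants of the proximal point algorithm, Comput. Optim. Appl. 83 (2022).

\bibitem{Stu} K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, Contemp. Math. 338 (2003).

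\bibitem{Suz} T. Suzuki, Moudafi's viscosity approximations with Meir--Keeler contractions, J. Math. Anal. Appl. 325 (2007).

\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992).

\bibitem{Xu} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002).

\end{thebibliography}

\end{document}
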